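# A Strong Converse for Interference Networks with a Sequence of Less-Noisy Receivers and Arbitrary Message Sets

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani determined the sum-rate capacity of classes of interference networks whose receivers form a less-noisy sequence, for any distribution of the messages among the terminals. His converse requires a vanishing error probability and exactly independent messages. We ask whether the capacity survives when the error probability may approach one, or when a helper slightly correlates the terminals. For finite alphabets we show that it does. With $K\ge2$ messages, a code of length $n$ whose receivers are all correct with average probability at least $e^{-n\rho}$, $0<\rho\le1$, exceeds Farsani's sum-rate bound by at most $O(\rho^{1/K}\log(2/\rho))$. The message sets of the transmitters may overlap arbitrarily, so the product structure behind the wringing technique is absent. We replace wringing by a replication of the messages. The same argument gives an exponential strong converse for the whole capacity region of the multiple access channel with arbitrary common messages. Under per-codeword power constraints, it also covers the Gaussian version of that channel and the sum-rate capacity of degraded Gaussian networks.**

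# I. INTRODUCTION

An interference network is a single-hop network in which each message is known to some of the transmitters and is demanded by some of the receivers. Extending his work on degraded networks [2], Farsani [1] showed that if the receivers are ordered by suitable less-noisy conditions, then the sum-rate capacity is at most

$$C^*\triangleq\sup\ \sum_{j=1}^{K_2} I\big(U_{\mathcal D_j};Y_j\,\big|\,U_{\mathcal D_{j+1}},\dots,U_{\mathcal D_{K_2}},Q\big). \tag{1}$$

Here $\mathcal D_j$ indexes the messages demanded by receiver $j$. There is one auxiliary variable $U_l$ per message, and these variables and $Q$ are independent. Each input is a function of $Q$ and of the auxiliaries of the messages known to its transmitter. Under further conditions of the same type, successive decoding achieves $C^*$.

The converse in [1] takes $U_l$ to be the message $M_l$ itself. The same auxiliaries therefore serve all $n$ channel uses, and a dependence among the messages is not divided by $n$. One bit shared by all the messages can correlate the inputs perfectly at every time. Such a dependence arises as soon as one conditions on correct decoding, or lets a helper broadcast a bit. This suggests the question of the present paper:

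*Can the sum-rate exceed (1) if decoding only has to succeed with a small probability, or if the terminals receive $o(n)$ bits of help?*

*Earlier work:* For the Multiple Access Channel (MAC) with private messages, Dueck [4] and Ahlswede [5] proved the strong converse by *wringing*. One freezes a few input symbols, which restricts each codebook separately, until the inputs are almost independent at each time. Fong and Tan [6] adapted this to the Gaussian MAC, and Kosut [7] reduced the remainder to $O(\sqrt n)$. Recently, Han and Yagi [8] treated many users with private messages, and Yavas and Tan [9] found the second-order term for a broad class of two-user MACs. The Gaussian part of [8] and the proof in [9] avoid wringing, but still rest on the independence of the codewords. Strong converses are also known for the two-user interference channel with strong interference [10], for networks with a tight cut-set bound [11], and for the Gaussian MAC with degraded message sets [12].

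The codewords in [1] need not be independent, even given a common message. The simplest difficult case has three transmitters, each pair of which shares a message. Freezing an input symbol then ties two messages together. To our knowledge, no strong converse is available for general message sets, even with one receiver, where the capacity region has been known since the work of Han [3].

*Results:* For finite alphabets and under the conditions of the outer bound (1), we prove that every code of length $n$ with probability of correct decoding at least $e^{-n\rho}$ satisfies

$$R_1+\dots+R_K\le C^*+c\,\rho^{1/K}\log\frac2\rho,\qquad 0<\rho\le1 . \tag{2}$$

Here $K\ge2$ is the number of messages, and $c$ does not depend on $n$. Hence the answer to both parts of the question is negative.

The proof makes $r$ copies of every message, so that each of the $r^K$ combinations of copies has the law of the messages given correct decoding. The array of copies becomes the time-sharing variable, and the auxiliary $U_l$ becomes the *index* of a copy of $M_l$. These indices are exactly independent, however the messages depend on one another.

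Symmetric arrays of copies are the basis of the inflation technique in causal inference [13]. The observation that such an array defines a model with exactly independent sources is used by Navascués and Wolfe [14]. Our array is built by the entropy form [16] of the box argument of Erdős [15]; related constructions appear in parallel repetition [17]. The new step is Theorem 1, which shows that the array single-letterizes the differences of mutual informations in the converse of [1].

The paper is organized as follows. Section II gives the model and two known lemmas. Section III develops the replication argument and applies it to multiple access networks. Section IV treats networks with a sequence of less-noisy receivers, including Gaussian networks and limited cooperation.

# II. PRELIMINARIES

Logarithms are natural and $[K]\triangleq\{1,\dots,K\}$. The network has $K\ge2$ messages, $K_1$ transmitters and $K_2$ receivers. For $S\subseteq[K]$ we write $M_S=(M_l)_{l\in S}$ and $R_S=\sum_{l\in S}R_l$. Transmitter $i$ knows $M_{\mathcal T_i}$ and receiver $j$ demands $M_{\mathcal D_j}$. These sets are arbitrary, except that each message is demanded by some receiver. Define

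$$S_j\triangleq\mathcal D_j\cup\dots\cup\mathcal D_{K_2},\qquad S_{K_2+1}\triangleq\emptyset . \tag{3}$$

The input vector is $\mathbb X=(X_1,\dots,X_{K_1})$, and $\mathbb X(S)\triangleq\{X_i:\mathcal T_i\subseteq S\}$. The channel is memoryless. Except in Theorem 5 and Corollary 3, all alphabets are finite, and $q$ is the number of values of $\mathbb X$.

A code of length $n$ has independent messages, where $M_l$ is uniform on $e^{nR_l}$ values. At time $t$, transmitter $i$ sends $x_{i,t}(m_{\mathcal T_i})$; the whole input vector is $\mathbf x_t(m)$. Let $P_c$ be the probability that all receivers decode correctly. For $0<\rho\le1$, an **$(n,\rho)$-code** is a code with $P_c\ge e^{-n\rho}$. Randomized codes need no separate treatment, since their randomness can be fixed without decreasing $P_c$. We put

$$\eta\triangleq\rho^{1/K}\log(2/\rho). \tag{4}$$

The letter $c$ denotes constants that depend only on $K$, $K_2$ and the alphabet sizes. Note that $\rho\le c\eta$.

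***Definition 1:*** *A law of $(Q,U_1,\dots,U_K,\mathbb X)$ is **admissible** if $Q,U_1,\dots,U_K$ are independent and finite-valued, and each $X_i$ is a function of $(U_{\mathcal T_i},Q)$. For $S\subseteq[K]$, let $\mathcal L(S)$ be the set of input laws obtained when each $X_i$ is a function of $U_{\mathcal T_i\setminus S}$ alone.*

The supremum in (1) is over admissible laws. Under a law in $\mathcal L(S)$, the inputs $\mathbb X(S)$ are constant.

***Definition 2:*** *For two outputs $A$ and $B$, we write $A\succeq_S B$ if $I(V;B)\le I(V;A)$ for every Markov chain $V\to\mathbb X\to(A,B)$ with $P_{\mathbb X}\in\mathcal L(S)$. The receivers form a **less-noisy sequence** if*

$$Y_{j-1}\succeq_{S_j}Y_j,\qquad j=2,\dots,K_2. \tag{5}$$

The relation $A\succeq_SB$ persists when $S$ is enlarged, and it always holds when $B$ is constant. The hypothesis of [1, Th. 5] implies (5), as one sees by taking $\mathbb X(S_j)$ constant in [1, (74)]. The weaker hypothesis of [1, Th. 6] for the classical interference channel implies (5) in the same way.

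The first lemma is the form of the Csiszár–Körner argument that underlies these two theorems. For outputs $A,B$ and an input law $p$, let $\phi(p)\triangleq I(\mathbb X;A)-I(\mathbb X;B)$, evaluated under $p$.

***Lemma 1)*** *Let $A\succeq_SB$. Let $\mathbb X_1,\dots,\mathbb X_L$ be jointly distributed input vectors, each with a law in $\mathcal L(S)$. Then*

$$I(\mathbb X^L;A^L)-I(\mathbb X^L;B^L)\le\sum_{t=1}^L\phi(P_{\mathbb X_t}). \tag{6}$$

*Proof of Lemma 1)* Put $V_t=(B^{t-1},A_{t+1}^L)$. The left side of (6) is the telescoping sum of the terms $I(\mathbb X^L;V_t,A_t)-I(\mathbb X^L;V_t,B_t)$. Since the channel is memoryless, the $t$-th term equals $\phi(P_{\mathbb X_t})-I(V_t;A_t)+I(V_t;B_t)$. This is at most $\phi(P_{\mathbb X_t})$. ■

Now fix an $(n,\rho)$-code. As in change-of-measure converses [18], let $\mu$ be the law of the message tuple conditioned on correct decoding. **From now on, $M$ has the law $\mu$**, and $A^n$ denotes the sequence obtained at output $A$ by sending the codewords of $M$ over the original channel. Define

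$$J_A(S)\triangleq I(M;A^n|M_S),\qquad J_j\triangleq J_{Y_j}. \tag{7}$$

Then $J_A([K])=0$, and $J_A(S)-J_A(S')=I(M_{S'};A^n|M_S)$ for $S\subseteq S'$. We write "unif" for the uniform law on the relevant product of message sets.

***Lemma 2)*** *We have $D(\mu\|\mathrm{unif})\le n\rho$. Moreover, for all $\Omega,S\subseteq[K]$ and all $j$,*

$$nR_\Omega\le H(M|M_{\Omega^c})+n\rho, \tag{8}$$

$$H(M_{\mathcal D_j}|M_S)\le J_j(S)-J_j(S\cup\mathcal D_j)+cn\eta. \tag{9}$$

*Proof of Lemma 2)* Let $(M,\tilde Y_1^n,\dots,\tilde Y_{K_2}^n)$ have the joint law of the messages and outputs conditioned on correct decoding. Its divergence from the unconditioned law is $\log(1/P_c)\le n\rho$. The chain rule gives $D(\mu\|\mathrm{unif})\le n\rho$ and

$$D\big(P_{\tilde Y_j^n|M}\,\big\|\,P_{Y_j^n|M}\,\big|\,\mu\big)\le n\rho. \tag{10}$$

The first bound says that $H(M)\ge nR_{[K]}-n\rho$. Since $H(M_{\Omega^c})\le nR_{\Omega^c}$, we obtain (8).

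Marton's inequality [19] states that a product law $P$ on $n$ coordinates and any law $\tilde P$ have a coupling with expected Hamming distance at most $\sqrt{nD(\tilde P\|P)/2}$. Apply it for each value of $M$. By (10) and Jensen's inequality, $\tilde Y_j^n$ and $Y_j^n$ then differ in an expected fraction $\tau\le\sqrt\rho$ of the positions. As $M_{\mathcal D_j}$ is a function of $\tilde Y_j^n$, Fano's inequality at each position gives

$$H(M_{\mathcal D_j}|Y_j^n)\le H(\tilde Y_j^n|Y_j^n)\le n\tau\log\frac{e|\mathcal Y_j|}{\tau}\le n\sqrt\rho\,\log\frac{e|\mathcal Y_j|}{\sqrt\rho}\le cn\eta .$$

This implies (9). ■

Thus $\mu$ behaves like the message law of a good code, except that the messages are dependent.

# III. Restoring the Independence of the Messages

We first show why one cannot simply pass to a large product subcode, as wringing does.

***Example 1:*** **Pairwise common messages**

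Let $M_1,M_2,M_3\in\mathbb F_2^n$. Transmitter $i$ knows the two messages other than $M_i$ and sends their inner product at every time. Let $E$ be the set of message triples for which the three inputs agree.

Consider any product set $\mathcal B$ of message triples with density at least $2^{-n/4}$. For independent uniform $a,b\in\mathbb F_2^n$ and functions $f,g$ bounded by one, $|\mathbb E f(a)g(b)(-1)^{\langle a,b\rangle}|\le2^{-n/2}$. Fixing one message and using this bound, we see that every nontrivial parity of the three inputs has bias at most $2^{-n/4}$ on $\mathcal B$. Hence $E$ fills about a quarter of $\mathcal B$, and on $E\cap\mathcal B$ the input is asymptotically uniform on $\{000,111\}$.

However, by Finner's inequality [20], every $p\in\mathcal L(\emptyset)$ with marginals $p_1,p_2,p_3$ satisfies $p(000)^2\le p_1(0)p_2(0)p_3(0)$. So the input law on $E\cap\mathcal B$ stays away from $\mathcal L(\emptyset)$, for every such $\mathcal B$.

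Instead of restricting the messages, we replicate them.

***Lemma 3)*** *For every integer $r\ge1$ there is a random array $\mathbf M=(M_l^a)_{l\in[K],\,a\in[r]}$ with the following properties.*

1. *Its law is invariant under permutations of the $r$ copies of any one message.*
2. *For every $u\in[r]^K$, the tuple $M^u\triangleq(M_1^{u_1},\dots,M_K^{u_K})$ has the law $\mu$.*
3. *$D(P_{\mathbf M}\|\mathrm{unif})\le r^Kn\rho$.*

*Proof of Lemma 3)* Start from $M\sim\mu$ and treat $l=1,\dots,K$ in turn. At step $l$, let $W$ collect all current variables other than $M_l$. Replace $M_l$ by $r$ copies, drawn from $P_{M_l|W}$ independently given $W$. The new law is $P_W(w)\prod_aP_{M_l|W}(m^a|w)$.

This law is symmetric in the new copies. It keeps the earlier symmetries, because $P_W$ and $P_{M_l|W}$ have them. Each pair $(W,M_l^a)$ has the law of $(W,M_l)$, so every choice of one copy per message still has the law $\mu$. The new divergence from the uniform law is

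$$D(P_W\|\mathrm{unif})+r\,D(P_{M_l|W}\|\mathrm{unif}\,|P_W),$$

which is at most $r$ times the old one. After $K$ steps it is at most $r^Kn\rho$. ■

***Definition 3:*** **The induced law**

*Let $r=\lfloor\rho^{-1/K}\rfloor$ and let $\mathbf M$ be the array of Lemma 3. Let $T$ be uniform on $[n]$ and $U_1,\dots,U_K$ be uniform on $[r]$, independent of one another and of $\mathbf M$. Put*

$$Q\triangleq(\mathbf M,T),\qquad X_i\triangleq x_{i,T}\big((M_l^{U_l})_{l\in\mathcal T_i}\big). \tag{11}$$

*We call this the law induced by the code.*

The induced law is admissible, and it depends only on the code and on $\rho$. Under this law define

$$\bar J_A(S)\triangleq I(\mathbb X;A|U_S,Q),\qquad \bar J_j\triangleq\bar J_{Y_j}. \tag{12}$$

Again $\bar J_A([K])=0$, and $\bar J_A(S)-\bar J_A(S')=I(U_{S'};A|U_S,Q)$ for $S\subseteq S'$.

To compare $J$ with $\bar J$, fix $S\subseteq[K]$ and let

$$\mathcal U_S\triangleq\{u\in[r]^K:u_l=1\text{ for all }l\in S\},\qquad N\triangleq(M_l^1)_{l\in S},\qquad W_a\triangleq(M_l^a)_{l\notin S}. \tag{13}$$

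For each $a\in[r]$, the pair $(N,W_a)$ is a tuple $M^u$ with $u\in\mathcal U_S$. Let $\mathbf X_a$ be its input sequence. Send the $r$ blocks $\mathbf X=(\mathbf X_1,\dots,\mathbf X_r)$ over $rn$ uses of the channel, and call the resulting outputs $\mathbf A=(\mathbf A_1,\dots,\mathbf A_r)$ and $\mathbf B=(\mathbf B_1,\dots,\mathbf B_r)$.

***Lemma 4)*** *For any two outputs $A,B$, with arbitrary alphabets, and any function $\Theta$ of $\mathbf M$,*

$$r\,[J_A(S)-J_B(S)]\le I(\mathbf X;\mathbf A|N,\Theta)-I(\mathbf X;\mathbf B|N,\Theta)+H(\Theta)+r^Kn\rho. \tag{14}$$

*Proof of Lemma 4)* Each $(N,W_a)$ has the law $\mu$, so $J_A(S)=I(\mathbf X_a;\mathbf A_a|N)$. Since the channel is memoryless, summing over $a$ gives

$$rJ_A(S)=I(\mathbf X;\mathbf A|N)+\Delta_A=I(\mathbf X;\mathbf A|N,\Theta)+I(\Theta;\mathbf A|N)+\Delta_A, \tag{15}$$

where $\Delta_A\triangleq D\big(P_{\mathbf A|N}\,\|\prod_aP_{\mathbf A_a|N}\,|P_N\big)$. Given $N$, the blocks $\mathbf A_a$ are produced from the $W_a$ by separate channels. Data processing and Lemma 3 therefore give

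$$\Delta_A\le\sum_aH(W_a|N)-H(W_1,\dots,W_r|N)\le D(P_{W_1\dots W_r|N}\|\mathrm{unif}\,|P_N)\le r^Kn\rho .$$

Also $I(\Theta;\mathbf A|N)\le H(\Theta)$. Identity (15) holds for $B$ as well, and its last two terms are nonnegative. Subtracting gives (14). ■

***Theorem 1)*** *For every $(n,\rho)$-code, every $S\subseteq[K]$ and every pair of outputs with $A\succeq_SB$, the induced law satisfies*

$$\frac1n\,[J_A(S)-J_B(S)]\le\bar J_A(S)-\bar J_B(S)+(2q+3)\,\eta. \tag{16}$$

*Proof of Theorem 1)* For $t\in[n]$, let $\theta_t$ be the empirical distribution

$$\theta_t(x)\triangleq\frac1{|\mathcal U_S|}\sum_{u\in\mathcal U_S}\mathbf 1\{\mathbf x_t(M^u)=x\}, \tag{17}$$

and let $\Theta=(\theta_1,\dots,\theta_n)$. We use three facts about $\Theta$.

First, each $\theta_t$ takes at most $(r^K+1)^q$ values. Hence $H(\Theta)\le nq\log(r^K+1)$.

Second, $\theta_t$ is the law of the input (11) given $Q=(\mathbf M,t)$ and $U_l=1$ for all $l\in S$. Thus $\theta_t\in\mathcal L(S)$ for every realization of the array. By the symmetry among the copies of the messages in $S$, any other value of $U_S$ gives a conditional input law with the same distribution as $\theta_t$. Therefore

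$$\frac1n\sum_{t=1}^n\mathbb E\,\phi(\theta_t)=\bar J_A(S)-\bar J_B(S). \tag{18}$$

Third, consider the permutations of the copies of the messages outside $S$. They preserve the law of $\mathbf M$, leave the values of $N$ and $\Theta$ unchanged, and act transitively on $\mathcal U_S$. So $\Pr\{\mathbf x_t(M^u)=x\,|\,N,\Theta\}$ is the same for all $u\in\mathcal U_S$. Averaging over $u$ and using (17), we obtain

$$\Pr\{\mathbf x_t(M^u)=x\,|\,N,\Theta\}=\theta_t(x),\qquad u\in\mathcal U_S. \tag{19}$$

By (19), given $(N,\Theta)$, the $t$-th input of each of the $r$ blocks has the law $\theta_t\in\mathcal L(S)$. The channel is still memoryless under this conditioning, because $(N,\Theta)$ is a function of $\mathbf M$. Lemma 1 with $L=rn$ yields

$$I(\mathbf X;\mathbf A|N,\Theta)-I(\mathbf X;\mathbf B|N,\Theta)\le r\sum_{t=1}^n\mathbb E\,\phi(\theta_t). \tag{20}$$

Substitute (18) and (20) in (14) and divide by $rn$. The remainder is

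$$\frac{q\log(r^K+1)+r^K\rho}{r}.$$

Since $r^K\le1/\rho$ and $1/r\le2\rho^{1/K}$, it is at most $2\rho^{1/K}\big(q\log(2/\rho)+1\big)\le(2q+3)\eta$. ■

The first application needs no ordering of the receivers. For $K_2=1$, it concerns the MAC with arbitrary common messages [3].

***Theorem 2)*** *Suppose that every receiver demands all the messages. For every $(n,\rho)$-code, the induced law satisfies*

$$R_\Omega\le I(U_\Omega;Y_j|U_{\Omega^c},Q)+c\eta\qquad\text{for all }\Omega\subseteq[K]\text{ and all }j. \tag{21}$$

*Consequently, the vector with entries $\max\{R_l-c\eta,0\}$ belongs to the capacity region. At any fixed rate vector outside that region, $P_c$ decays exponentially in $n$.*

*Proof of Theorem 2)* By (8) and (9), $nR_\Omega\le J_j(\Omega^c)+cn\eta$. Theorem 1 with $A=Y_j$ and constant $B$ gives (21).

Fix $\Omega$ and let $\Omega'=\{l\in\Omega:R_l>c\eta\}$. By (21) for $\Omega'$, the reduced rates in $\Omega$ sum to at most $\bar J_j([K]\setminus\Omega')\le\bar J_j(\Omega^c)$. So the reduced vector satisfies all the inequalities (21) without remainder. Such a vector is achievable by giving each message an independent codebook for $U_l$, with coded time-sharing $Q$ and joint decoding [3], [21].

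Finally, the capacity region is closed, and $\eta\to0$ as $\rho\to0$. Hence a rate vector outside it admits no $(n,\rho)$-code once $\rho$ is small enough, whatever $n$ is. ■

# IV. General Multi-Receiver Networks

## IV.A) Strong converse for the sum-rate capacity

***Theorem 3)*** *Consider a network with arbitrary message sets whose receivers form a less-noisy sequence, as in (5). For every $(n,\rho)$-code, the induced law satisfies*

$$R_\Omega\le\sum_{j=1}^{K_2}I\big(U_{\mathcal D_j};Y_j\,\big|\,U_{\Omega^c\cup S_{j+1}},Q\big)+c\eta\qquad\text{for all }\Omega\subseteq[K]. \tag{22}$$

*In particular, $\Omega=[K]$ gives (2).*

*Proof of Theorem 3)* Let $F_j=\Omega^c\cup S_j$. Then $F_1=[K]$, $F_j=F_{j+1}\cup\mathcal D_j$ and $F_{K_2+1}=\Omega^c$. By (8), the chain rule and (9),

$$nR_\Omega\le\sum_{j=1}^{K_2}H(M_{\mathcal D_j}|M_{F_{j+1}})+n\rho\le\sum_{j=1}^{K_2}\big[J_j(F_{j+1})-J_j(F_j)\big]+cn\eta. \tag{23}$$

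Let $Y_{K_2+1}$ be a constant output. Since $J_1(F_1)=0$, the terms can be regrouped as

$$\sum_{j=1}^{K_2}\big[J_j(F_{j+1})-J_j(F_j)\big]=\sum_{j=1}^{K_2}\big[J_j(F_{j+1})-J_{j+1}(F_{j+1})\big]. \tag{24}$$

We have $Y_j\succeq_{F_{j+1}}Y_{j+1}$, because $F_{j+1}\supseteq S_{j+1}$. So Theorem 1 applies to each bracket on the right side of (24), always with the same induced law. Identity (24) also holds for $\bar J$. Thus

$$R_\Omega\le\sum_{j=1}^{K_2}\big[\bar J_j(F_{j+1})-\bar J_j(F_j)\big]+c\eta,$$

which is (22). ■

***Corollary 1)*** *Assume (5). There is a constant $c'>0$ such that, for $0<\delta\le1/2$ and every $n$, every code with sum-rate at least $C^*+\delta$ has*

$$P_c\le\exp\Big(-c'n\big(\delta/\log(1/\delta)\big)^K\Big). \tag{25}$$

*Codes whose average error probability is at most a fixed $\epsilon<1$ satisfy $nR_{[K]}\le nC^*+O(n^{1-1/K}\log n)$.*

*Proof of Corollary 1)* Put $\rho=c'(\delta/\log(1/\delta))^K$ with $c'\le1$. Then $\rho\le1$ and $\log(2/\rho)\le\log(2/c')+2K\log(1/\delta)$. Hence $c\eta<\delta$ if $c'$ is small enough, and Theorem 3 excludes an $(n,\rho)$-code. For the second statement, assume $\epsilon>0$ and take $\rho=\frac1n\log\frac1{1-\epsilon}$ for large $n$. ■

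The networks of [1, Ths. 3 and 7] satisfy (5), and it is shown there that their sum-rate capacity equals $C^*$. Corollary 1 is therefore an exponential strong converse for all of them, when the alphabets are finite.

If the ordering is unconditional, more of the boundary is covered. Let $j(l)$ be the largest index of a receiver that demands $M_l$. Call a numbering of the messages *compatible* if $j(1)\le\dots\le j(K)$.

***Corollary 2)*** *Suppose that $Y_1\succeq_\emptyset Y_2\succeq_\emptyset\dots\succeq_\emptyset Y_{K_2}$; this includes all degraded networks. Fix a compatible numbering and weights $\lambda_1\ge\dots\ge\lambda_K\ge0$. Let $C_\lambda$ be the maximum of $\sum_l\lambda_lR_l$ over the capacity region. Then every $(n,\rho)$-code satisfies $\sum_l\lambda_lR_l\le C_\lambda+c\lambda_1\eta$.*

*Proof of Corollary 2)* Under the induced law, let $R_l'=I(U_l;Y_{j(l)}|U_{l+1},\dots,U_K,Q)$. For $\Omega=[m]$, the chain rule turns (22) into $R_{[m]}\le R'_{[m]}+c\eta$. Multiply by $\lambda_m-\lambda_{m+1}$, with $\lambda_{K+1}=0$, and sum over $m$. This gives $\sum_l\lambda_lR_l\le\sum_l\lambda_lR_l'+c\lambda_1\eta$.

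The vector $R'$ is achievable by successive decoding. Receiver $j$ decodes the messages with $j(l)\ge j$, in decreasing order of $l$. By the ordering, the rate $I(U_l;Y_j|U_{l+1},\dots,U_K,Q)$ available at that step is at least $R_l'$. ■

***Remark 1:*** The exponent $1/K$ in (2) cannot in general be replaced by a number larger than $1/2$. Indeed, a point-to-point channel with positive dispersion already gains order $\sqrt n$ nats when $\epsilon>1/2$. For $K\ge3$ we do not know whether $1/2$ is attainable for all message sets. For the MAC with private messages, the remainders in [5], [7], [9] are as good as ours or better; the contribution here is the freedom in the message sets and the receivers.

## IV.B) Generalizations

The outer bound of [1, Th. 9] merges groups of receivers. It inherits Theorem 3 at once, since merging does not decrease $P_c$. The bound of [1, Th. 8] divides the receivers into blocks, and needs one more step.

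***Theorem 4)*** *Label the receivers in any order. Let $0=j_0<j_1<\dots<j_\nu=K_2$, and put $G_s\triangleq S_{j_{s-1}+1}$ for $s=1,\dots,\nu+1$. Assume the following.*

*A. For $s=2,\dots,\nu$, we have $Y_{j_{s-1}}\succeq_{G_s}Y_{j_s}$.*

*B. Whenever $j_{s-1}<j<j_s$, we have $I(V,\mathbb X(G_s);Y_j)\le I(V,\mathbb X(G_s);Y_{j+1})$ for every law of $(V,\mathbb X)$ under which $\mathbb X(S_{j+1})$ is constant.*

*Then, for every $(n,\rho)$-code, the induced law satisfies*

$$R_{[K]}\le\sum_{s=1}^{\nu}I\big(U_{G_s};Y_{j_s}\,\big|\,U_{G_{s+1}},Q\big)+c\eta. \tag{26}$$

*Proof of Theorem 4)* Let $j_{s-1}<j<j_s$. We first check that the inequality

$$I(M_{G_s};Y_j^n|M_{S_{j+1}})\le I(M_{G_s};Y_{j+1}^n|M_{S_{j+1}}), \tag{27}$$

which is the content of [1, Lemma 5], does not need independent messages. With $V_t=(Y_{j+1}^{t-1},Y_{j,t+1}^n)$, the left side minus the right side telescopes to

$$\sum_{t=1}^n\big[I(M_{G_s};Y_{j,t}|M_{S_{j+1}},V_t)-I(M_{G_s};Y_{j+1,t}|M_{S_{j+1}},V_t)\big].$$

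Given $(M_{S_{j+1}},V_t)$, the inputs $\mathbb X(S_{j+1})$ at time $t$ are constant, and $\mathbb X(G_s)$ is a function of $M_{G_s}$. By Condition B, every term is nonpositive. This proves (27).

Now take $\Omega=[K]$ in (23), whose $j$-th bracket is then $I(M_{S_j};Y_j^n|M_{S_{j+1}})$. For the first index of block $s$, this is the left side of (27). Adding the next bracket to the right side of (27) gives $I(M_{G_s};Y_{j+1}^n|M_{S_{j+2}})$. By induction, the brackets of block $s$ sum to at most

$$I(M_{G_s};Y_{j_s}^n|M_{G_{s+1}})=J_{j_s}(G_{s+1})-J_{j_s}(G_s).$$

Regroup these $\nu$ differences as in (24). By Condition A, Theorem 1 applies to each resulting bracket, and (26) follows. ■

The induced law does not depend on the labeling or on the blocks. So the bounds from different choices hold simultaneously. In particular, the max–min bounds for the mixed regimes in [1, (57) and (147)] hold, under their hypotheses, for $(n,\rho)$-codes up to a remainder $c\eta$.

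We turn to Gaussian networks, with

$$Y_j=H_j\mathbb X+Z_j,\qquad \mathbb X\in\mathbb R^{K_1},\qquad H_j\in\mathbb R^{d_j\times K_1},\qquad Z_j\sim\mathcal N(0,I). \tag{28}$$

Every codeword of transmitter $i$ must have energy at most $nP_i$. A constraint on the average over messages would not suffice, since the strong converse then fails even for one user.

Let $\mathcal V(S)$ be the subspace of vectors $x$ with $x_i=0$ whenever $\mathcal T_i\subseteq S$. Put $\psi_j(\Gamma)\triangleq\frac12\log\det(I+H_j\Gamma H_j^{\mathsf T})$. Call positive semidefinite matrices $\Sigma_1,\dots,\Sigma_K$ *feasible* if $(\Sigma_l)_{ii}=0$ for $l\notin\mathcal T_i$ and $\sum_l(\Sigma_l)_{ii}\le P_i$. Write $\Sigma_{\le l}=\Sigma_1+\dots+\Sigma_l$.

***Theorem 5)*** *Suppose that the network (28) satisfies*

$$\|H_jx\|\le\|H_{j-1}x\|\quad\text{for all }x\in\mathcal V(S_j),\qquad j=2,\dots,K_2. \tag{29}$$

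*Fix a compatible numbering. For every $(n,\rho)$-code there are feasible $\Sigma_1,\dots,\Sigma_K$ such that*

$$R_{[m]}\le\sum_{l=1}^m\big[\psi_{j(l)}(\Sigma_{\le l})-\psi_{j(l)}(\Sigma_{\le l-1})\big]+c\eta,\qquad m=1,\dots,K. \tag{30}$$

*Here $c$ depends only on $K$, the matrices $H_j$ and the powers $P_i$.*

For scalar outputs, (29) is the proportionality condition of [1, Lemma 4].

*Proof of Theorem 5)* Inequalities (8) and (10), Lemmas 3 and 4, and Definition 3 do not use finite channel alphabets. We supply substitutes for the remaining steps.

*Step 1: inequality (9).* We use the continuity argument of Polyanskiy and Wu [22]. Talagrand's inequality [23] states that a Gaussian law $P$ with identity covariance and any law $\tilde P$ have a coupling with mean squared distance at most $2D(\tilde P\|P)$. By (10), we can therefore couple $Y=Y_j^n$ and $\tilde Y=\tilde Y_j^n$, given $M$, so that $\mathbb E\|\tilde Y-Y\|^2\le2n\rho$.

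The noiseless received sequence has norm at most $\sqrt{nb}$, where $b=\|H_j\|^2\sum_iP_i$. Let $p$ be the conditional density of $Y$ given $M_S$. The gradient of $\log p$ at $y$ is the conditional mean of the noiseless sequence minus $y$, so its norm is at most $\sqrt{nb}+\|y\|$. Also $\mathbb E\|Y\|^2\le n(b+d_j)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,|\log p(\tilde Y)-\log p(Y)|\le\mathbb E\big[\|\tilde Y-Y\|\,(\sqrt{nb}+\|Y\|+\|\tilde Y-Y\|)\big]\le cn\sqrt\rho .$$

Moreover, $-\mathbb E\log p(\tilde Y)-h(\tilde Y|M_S)$ is the conditional divergence of $\tilde Y$ from $Y$ given $M_S$. By (10) and convexity, it lies in $[0,n\rho]$. Hence

$$|h(\tilde Y|M_S)-h(Y|M_S)|\le cn\sqrt\rho\qquad\text{for every }S. \tag{31}$$

Since $\tilde Y$ determines $M_{\mathcal D_j}$, we have $H(M_{\mathcal D_j}|M_S)=h(\tilde Y|M_S)-h(\tilde Y|M_{S\cup\mathcal D_j})$. Two applications of (31) give (9).

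*Step 2: a substitute for Theorem 1.* Under the induced law, let $\Gamma_S\triangleq\mathbb E\,\mathrm{Cov}(\mathbb X|U_S,Q)$. Put $H_{K_2+1}=0$. We claim that

$$\frac1n\,[J_j(S)-J_{j+1}(S)]\le\psi_j(\Gamma_S)-\psi_{j+1}(\Gamma_S)+c\eta\qquad\text{for }S\supseteq S_{j+1}. \tag{32}$$

Let $\xi_t$ be the average of $\mathbf x_t(M^u)$ over $u\in\mathcal U_S$. Let $\Theta$ list the entries of $r\xi_1,\dots,r\xi_n$, rounded toward zero. An integer variable with second moment $v$ has entropy at most $\frac12\log\big(2\pi e(v+1)\big)$. Since $\sum_t\xi_{i,t}^2\le nP_i$, concavity gives

$$H(\Theta)\le\frac n2\sum_i\log\big(2\pi e(r^2P_i+1)\big). \tag{33}$$

Let $\Gamma'$ be the expected covariance of an input vector of $\mathbf X$ given $(N,\Theta)$, averaged over the $rn$ positions. The symmetry behind (19) shows that $\mathbb E[\mathbf x_t(M^u)|N,\xi^n]=\xi_t$ for $u\in\mathcal U_S$. Together with the symmetry behind (18), it also shows that the second moment matrix of $\mathbf x_t(M^u)-\xi_t$, averaged over $t$, is $\Gamma_S$. Therefore

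$$\Gamma'-\Gamma_S=\frac1n\sum_t\mathbb E\,\mathrm{Cov}(\xi_t|N,\Theta). \tag{34}$$

This matrix is positive semidefinite, with trace at most $K_1/r^2$.

Next, for $A=Y_j$ and $B=Y_{j+1}$, we show that

$$I(\mathbf X;\mathbf A|N,\Theta)-I(\mathbf X;\mathbf B|N,\Theta)\le rn\,[\psi_j(\Gamma')-\psi_{j+1}(\Gamma')]. \tag{35}$$

Subtract from the inputs their conditional means given $(N,\Theta)$. This does not change the left side. The centered inputs lie in $\mathcal V(S)$, because $N$ determines $\mathbb X(S)$. By (29), $H_{j+1}=GH_j$ on this subspace for some matrix $G$ with $\|G\|\le1$.

Suppose first that $\|G\|<1$. We may generate $B$ as $GA+Z'$, with independent $Z'\sim\mathcal N(0,I-GG^{\mathsf T})$. The left side of (35) then equals

$$I(\mathbf X;\mathbf A|\mathbf B,N,\Theta)=h(\mathbf A|\mathbf B,N,\Theta)-rn\,h(Z_j|GZ_j+Z').$$

The first term is at most $rn\,h(A_*|B_*)$, where $(A_*,B_*)$ are the outputs at a uniformly chosen position. For given second moments, conditional entropy is largest for jointly Gaussian variables. Evaluating the bound for the input $\mathcal N(0,\Gamma')$ gives (35). If $\|G\|=1$, replace $H_{j+1}$ by $\alpha H_{j+1}$ with $0<\alpha<1$. This can only increase the left side of (35), and we let $\alpha\to1$ on the right.

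By (34), $\psi_j(\Gamma')\le\psi_j(\Gamma_S)+\|H_j\|^2K_1/(2r^2)$ and $\psi_{j+1}(\Gamma')\ge\psi_{j+1}(\Gamma_S)$. Substituting these bounds, (33) and (35) in Lemma 4 proves (32).

*Step 3: the covariance matrices.* Under the induced law, let $\Sigma_l$ be the covariance of

$$\mathbb E[\mathbb X|U_l,\dots,U_K,Q]-\mathbb E[\mathbb X|U_{l+1},\dots,U_K,Q].$$

These increments are orthogonal, so $\Gamma_{\{l+1,\dots,K\}}=\Sigma_{\le l}$. Because the $U_l$ are exactly independent, the $i$-th entry of the $l$-th increment vanishes when $l\notin\mathcal T_i$. Also $\sum_l(\Sigma_l)_{ii}\le\mathbb EX_i^2\le P_i$. Thus the matrices are feasible.

Finally, repeat the proof of Theorem 3 with $\Omega=[m]$, using (32) in place of (16). This gives

$$R_{[m]}\le\sum_{j=1}^{K_2}\big[\psi_j(\Gamma_{F_{j+1}})-\psi_j(\Gamma_{F_j})\big]+c\eta .$$

Since the numbering is compatible, each $F_j$ has the form $\{l+1,\dots,K\}$. Moreover $F_j\setminus F_{j+1}=\{l\le m:j(l)=j\}$. Hence the last bound is (30). ■

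***Corollary 3)*** *Consider Gaussian networks with arbitrary message sets and per-codeword power constraints. If the network is degraded, that is, $\|H_jx\|\le\|H_{j-1}x\|$ for all $x$ and $j\ge2$, then the exponential strong converse holds for its sum-rate capacity. If $K_2=1$, it holds for the whole capacity region.*

*Proof of Corollary 3)* Superimpose independent Gaussian codebooks with covariances $\Sigma_l$, and decode successively as in Corollary 2. In a degraded network, this achieves the rate vector formed by the brackets in (30). So the conclusion of Corollary 2 holds, in particular for equal weights. If $K_2=1$, every numbering is compatible, and all nonnegative weights are covered. Any rate vector outside the closed convex capacity region violates one of these weighted bounds. ■

## IV.C) A Note on Limited Cooperation

Return to finite alphabets. Suppose that a helper sees all the messages and, causally, all the outputs. On a fixed schedule it broadcasts symbols to all transmitters and receivers, and its whole transcript takes at most $e^{n\beta}$ values. This model includes rate-limited conferencing and feedback.

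***Corollary 4)*** *Suppose that a code with such a helper is decoded correctly with probability $P_c$, and that $\rho=\beta+\frac1n\log(1/P_c)$ lies in $(0,1]$. Then there is an $(n,\rho)$-code with the same rates and no helper. In particular, under (5), $o(n)$ bits of help cannot raise the sum-rate capacity above $C^*$.*

*Proof of Corollary 4)* We use the standard reduction [10, Lemma 6]. Some transcript $w$ occurs together with correct decoding with probability at least $P_ce^{-n\beta}$. Remove the helper, and let every terminal act as if the transcript were $w$. Couple the two systems through the same messages and channel randomness. They behave identically whenever the helper would have produced $w$, so the new code is an $(n,\rho)$-code. The last statement follows from Theorem 3. ■

For the two-user MAC with private messages, the corresponding continuity of the sum-rate capacity was proved by Noorzad, Effros and Langberg [24]. As they also show, it can fail under the maximal error criterion, so the use of average error in Corollary 4 is essential.

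## CONCLUSION

We showed that, for finite alphabets, the sum-rate capacities of networks with a sequence of less-noisy receivers obey an exponential strong converse, however the messages are distributed. The proof replicates the messages and uses the indices of the copies as auxiliary variables, which restores exact independence. The method also covers the whole capacity region of the MAC with arbitrary common messages, and degraded Gaussian networks under per-codeword power constraints.

Two questions remain open. The first is whether the remainder $n^{1-1/K}\log n$ can be reduced to order $\sqrt n$ for all message sets. The second is whether the strong converse holds in directions where a weaker receiver has the larger weight.

## REFERENCES

[1] R. K. Farsani, "Fundamental limits of communications in interference networks–Part IV: Networks with a sequence of less-noisy receivers," arXiv:1207.3040, 2012.

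[2] R. K. Farsani, "Fundamental limits of communications in interference networks–Part II: Information flow in degraded networks," arXiv:1207.3027, 2012.

[3] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Information and Control*, vol. 40, 1979.

[4] G. Dueck, "The strong converse of the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[5] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[6] S. L. Fong and V. Y. F. Tan, "A proof of the strong converse theorem for Gaussian multiple access channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] O. Kosut, "A second-order converse bound for the multiple-access channel via wringing dependence," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[8] T. S. Han and H. Yagi, "Information-spectrum methods for multiple-access channels," Parts II and III, arXiv:2611.16653 and arXiv:2611.16664, 2026.

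[9] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352, 2026.

[10] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1706.08172.

[11] S. L. Fong and V. Y. F. Tan, "Strong converse theorems for multimessage networks with tight cut-set bound," arXiv:1606.04678, 2016.

[12] J. Scarlett and V. Y. F. Tan, "Second-order asymptotics for the Gaussian MAC with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] E. Wolfe, R. W. Spekkens, and T. Fritz, "The inflation technique for causal inference with latent variables," *J. Causal Inference*, vol. 7, 2019.

[14] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," *J. Causal Inference*, vol. 8, 2020.

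[15] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[16] B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv:1406.6738, 2014.

[17] J. Hązła, T. Holenstein, and A. Rao, "Forbidden subgraph bounds for parallel repetition and the density Hales–Jewett theorem," arXiv:1604.05757, 2016.

[18] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[19] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[20] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[22] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

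[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[24] P. Noorzad, M. Effros, and M. Langberg, "Negligible cooperation: Contrasting the maximal- and average-error cases," *IEEE Trans. Inf. Theory*, vol. 67, 2021.
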